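# On the Necessity of Exhaustive Independence Testing in Causal Discovery under Weakened Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based methods recover a causal graph from conditional independence tests. Under faithfulness, the recent Greedy Ancestral Search algorithm needs only $p^{O(s)}$ tests, where $p$ is the number of nodes and $s$ is the size of the largest undirected clique in the essential graph. Methods designed for the standard weakenings of faithfulness instead search over conditioning sets or orderings, and it has been unclear whether this cost can be avoided. Here, we show that it cannot. We construct linear Gaussian models with $s=1$ and $O(p\log p)$ edges that satisfy both adjacency faithfulness and the sparsest Markov representation assumption. On these models, every randomized algorithm needs $\Omega(2^p/p^2)$ tests to decide a single adjacency, so performing all pairwise tests is optimal up to a polynomial factor. For in-degree at most $d$, we show that trying all conditioning sets of size at most $d$ is optimal up to a factor $1+O(\log d/d)$ in the exponent. Finally, we show that with finite samples the exponential lower bound also applies to faithful distributions.

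## 1 Introduction

Causal relations among random variables are commonly described by a directed acyclic graph (DAG). The conditional independence (CI) relations of the variables determine this DAG at best up to Markov equivalence, and the equivalence class is represented by a partially directed *essential graph*. Constraint-based algorithms learn the essential graph from CI tests. They are judged by how many tests they perform and by what they assume about the distribution.

The usual assumption is *faithfulness*: every CI relation is implied by the DAG. Under it, Franquesa Monés, Zhang and Uhler (2026) showed that the number of tests is governed by the size $s$ of the largest undirected clique in the essential graph. Their Greedy Ancestral Search (`GAS`) uses $O(p^{s+4})$ tests on $p$ nodes, and no algorithm can use fewer than $2^s-s-1$. This can be far below the cost of the `PC` algorithm (Spirtes et al., 2000), which is exponential in the degree.

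Faithfulness is restrictive (Uhler et al., 2013), and two weakenings have become standard. *Adjacency faithfulness* asks only that adjacent variables are never conditionally independent. It suffices for `PC` to find the skeleton (Ramsey et al., 2006). The *sparsest Markov representation* (SMR) assumption asks that the true equivalence class is the unique sparsest one compatible with the distribution. It suffices for the sparsest permutation algorithm `SP` (Raskutti and Uhler, 2018).

Franquesa Monés et al. give one unfaithful distribution on which `GAS` succeeds. They remark that the methods built for weaker assumptions may need prohibitively many tests, and they leave open how the number of tests relates to an algorithm's correctness conditions. This raises the question of whether any algorithm achieves $p^{O(s)}$ tests under either weakening.

In this work, we show that none does, even when both weakenings hold together, the distribution is Gaussian, and $s=1$. In fact, exhaustive search can hardly be improved. The table gives the number of tests for Gaussian distributions, where $d$ bounds the in-degree.

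| | Faithfulness (known) | Adjacency faithfulness and SMR |
|---|---|---|
| $s=1$ | $O(p^5)$ | $\Omega(2^p/p^2)$ and $O(p^22^p)$ |
| $s=1$, fixed $d$ | $O(p^2)$ | $\Omega(p^{\,d-4\log_2 d-5})$ and $O(p^{d+2})$ |

To see where the difficulty comes from, take two independent Gaussian variables with unequal variances. Suppose we observe their sum, their difference, and a noisy copy of each. The copies are independent, and they remain so given the sum and the difference. Each copy can therefore be drawn either upstream or downstream of that pair, and all four choices explain the distribution with the same skeleton.

Iterating sums and differences gives the Haar wavelet transform, where almost every variable has this freedom separately. The result is about $2^p$ equally sparse explanations. One further CI relation breaks the tie, and the other tests reveal almost nothing about where it is.

### 1.1 Related works

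Under faithfulness, Shiragur et al. (2024) learn DAGs with $s=1$ using $O(p^5)$ tests, and `GAS` extends their method to all $s$. Mokhtarian et al. (2021) need $O(p^2+pd^22^d)$ tests for in-degree $d$.

Exponential lower bounds were proved by Mokhtarian et al. (2021), Zhang et al. (2024) and Franquesa Monés et al. (2026). Each hides a missing edge inside a large undirected clique, so none gives a superpolynomial bound for $s=1$. We borrow their idea of a missing edge whose separating set must be guessed, but create the candidate sets by a different mechanism. Chickering et al. (2004) show that finding a sparsest Bayesian network is NP-hard even with an independence oracle, which concerns running time. Harviainen et al. (2026) study oracles that make errors. Our oracle is exact, and our bounds need no complexity assumption.

Further relaxations of faithfulness and their computational aspects are studied by Zhang and Spirtes (2008), Marx et al. (2021), Solus et al. (2021), Lam et al. (2022), and Hourican and Quax (2026). Jahn et al. (2026) give algorithms for bounded degree that perform more tests as the assumption weakens. They also discuss the four-node ambiguity described above, an instance of the unfaithful triples of Ramsey et al. (2006). Adjacency faithfulness implies triangle faithfulness and the conditions of Jahn et al., while SMR implies Pearl's minimality condition. Our lower bounds therefore hold under each of these as well.

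We treat Gaussian CI relations as hypersurfaces of bounded degree, following Uhler et al. (2013). Our construction uses Gaussians with zeros in both the covariance matrix and its inverse, a class studied by Boege et al. (2023).

### 1.2 Organization

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, with four lemmas proved in Appendix A. Section 6 treats finite samples, and Section 7 discusses limitations.

## 2 Preliminaries

### 2.1 Graph definitions

Let $\mathcal G$ be a DAG on a set $V$ of $p$ nodes. We write $u\sim v$ if $u$ and $v$ are adjacent, and $\mathrm{Pa}_{\mathcal G}(v)$ for the parents of $v$. The *in-degree* of $\mathcal G$ is the largest size of a parent set. A *source* is a node without parents, and the *skeleton* is the underlying undirected graph. We abbreviate $\binom{p}{\le d}=\sum_{i\le d}\binom pi$.

### 2.2 Markov equivalence classes and faithfulness

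For a random vector $(X_v)_{v\in V}$ with distribution $\mathbb P$, we write $A\perp\!\!\!\perp B\mid C$ if $X_A$ and $X_B$ are independent given $X_C$. The distribution is *Markov* to $\mathcal G$ if every d-separation in $\mathcal G$ is a CI relation. It is *faithful* if the converse holds.

We use the following standard facts (Lauritzen, 1996). For distributions with a density, the Markov property is equivalent to factorization along $\mathcal G$. It is also equivalent to each node being independent of its other non-descendants given its parents. Any two non-adjacent nodes are d-separated by some set.

DAGs with the same d-separations are *Markov equivalent*, and they share a skeleton. The essential graph directs exactly the edges on which all DAGs in the class agree. Thus $s=1$ if and only if $\mathcal G$ is the only member of its class.

**Definition 1.** Let $\mathbb P$ be Markov to $\mathcal G$.

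- The pair is *adjacency faithful* if $u\perp\!\!\!\perp v\mid C$ fails for all $u\sim v$ and all $C\subseteq V\setminus\{u,v\}$.
- The pair satisfies *SMR* if every DAG to which $\mathbb P$ is Markov either is equivalent to $\mathcal G$ or has more edges.

**Definition 2.** The class $\mathcal C_p$ consists of the pairs $(\mathcal G,\mathbb P)$ on $p$ nodes in which $\mathbb P$ is a nondegenerate Gaussian, both conditions of Definition 1 hold, and $s=1$. The subclass $\mathcal C_{p,d}$ also requires in-degree at most $d$.

### 2.3 Conditional independence tests

A *CI test* names disjoint sets $A,B,C$ of any size and returns whether $A\perp\!\!\!\perp B\mid C$. Algorithms see the distribution only through these answers. They may be adaptive, randomized and computationally unbounded. We count the worst-case number of tests.

For a nondegenerate Gaussian with covariance matrix $\Sigma$, the following hold.

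- **(G1)** $A\perp\!\!\!\perp B\mid C$ if and only if $i\perp\!\!\!\perp j\mid C$ for all $i\in A$ and $j\in B$.
- **(G2)** $i\perp\!\!\!\perp j\mid C$ if and only if $\det\Sigma_{\{i\}\cup C,\{j\}\cup C}=0$. Equivalently, the $(i,j)$ entry of the inverse covariance matrix of $X_{C\cup\{i,j\}}$ is zero.

## 3 Main results

For a pair in $\mathcal C_p$, the CI relations identify the DAG completely. Our first theorem shows that extracting even one bit of it requires nearly exhaustive search.

**Theorem 1.** *For every $p\ge 6$ there is a finite family of pairs in $\mathcal C_p$, whose DAGs have $O(p\log p)$ edges, with the following property. At least $2^p/(128p^2)$ CI tests are needed to solve either task below with probability at least $2/3$ on every member:*

1. *decide whether two specified nodes are adjacent;*
2. *given the skeleton, find the direction of one specified edge.*

The algorithm may know the family in advance. The first task is also solved by conservative methods, which report the skeleton and leave some orientations open. There are only $\binom p2 2^{p-2}$ pairwise tests, so by (G1) the bound is tight up to a factor $O(p^4)$.

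Next, let $T(p,d)$ be the least number of tests with which an algorithm outputs $\mathcal G$ with probability at least $2/3$ on every pair in $\mathcal C_{p,d}$.

**Theorem 2.** *Let $21\le d\le p$ and $b=2\lceil 2\log_2 d\rceil+3$. Then*

$$\frac1{12}\binom{p-b}{\le d-b}\;\le\; T(p,d)\;\le\;\binom p2\binom{p-2}{\le d}.$$

*The lower bound already holds for deciding one adjacency. As $d\to\infty$, uniformly in $p\ge d$,*

$$\log T(p,d)=\Big(1+O\Big(\frac{\log d}{d}\Big)\Big)\log\binom{p}{\le d}.$$

Under faithfulness, the exponent of $p$ can be made independent of $d$. Theorem 2 shows that under the assumption that justifies the adjacency search of `PC`, this exponent is at least $d-O(\log d)$.

Exact violations of faithfulness occur on a parameter set of measure zero, but our last theorem shows that excluding them does not remove the difficulty. A *testing procedure* answers every CI test from one data set of $n$ independent samples. It is *consistent* if, for each fixed nondegenerate Gaussian, every answer is correct with probability tending to one. Thresholding the absolute sample partial correlations at $n^{-1/4}$ is an example.

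**Theorem 3.** *Fix $p\ge6$, $\eta>0$ and a consistent testing procedure. For every sufficiently large $n$ there is a finite family of Gaussians, each Markov and faithful to a DAG on $p$ nodes with $s=1$, such that the following hold when tests are answered from $n$ samples.*

1. *On every member, with probability at least $1-\eta$, `SP` returns the DAG and `PC` returns its skeleton.*
2. *Every algorithm limited to $T\ge1$ tests returns the DAG with probability at most $\eta+16p^2T/2^p$ on some member.*

*All partial correlations between adjacent nodes are bounded away from zero by a constant depending only on $p$.*

With exact answers, `GAS` learns every member of this family from $O(p^5)$ tests. With estimated answers, exhaustive methods succeed, while every method that uses polynomially many tests fails once $p$ is large.

### 3.1 Outline of methods

**Creating ties.** Haar coefficients of independent variables are indexed by a binary tree. Disjoint subtrees are independent, both marginally and given the coefficients above them. Hence any set $U$ of coefficients can be placed upstream of the root. We add $O(\log p)$ covariates that make the orientation unique once $U$ is fixed.

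**Breaking the ties.** A last covariate $w$ is made independent of the root given $U$ and the other covariates. This saves one edge for that $U$ alone. The condition confines the coefficient vector of $w$ to a hyperplane, and different sets $U$ give different hyperplanes.

**Hiding the choice.** Every pairwise CI relation is an equation of degree at most two in this coefficient vector. A nonzero quadratic vanishes on at most two hyperplanes, so each test examines at most two candidates. The argument does not require us to list the CI relations of the construction.

## 4 Upper bound

*Proof of the upper bound in Theorem 2.* Perform all tests $i\perp\!\!\!\perp j\mid C$ with $|C|\le d$. By (G1), $\mathbb P$ is Markov to a DAG $\mathcal H$ if and only if $v\perp\!\!\!\perp u\mid\mathrm{Pa}_{\mathcal H}(v)$ for every node $v$ and every non-descendant $u$ that is not a parent of $v$. The answers therefore determine all DAGs of in-degree at most $d$ to which $\mathbb P$ is Markov. By SMR and $s=1$, the unique sparsest one is $\mathcal G$. ∎

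## 5 Lower bound

Fix integers $D\ge1$ and $m\ge2^D$. The construction has $p=m+2D+2$ nodes. Lemmas 1–4 are proved in Appendix A.

### 5.1 The graphs

Let $L=\{0,1\}^D$. For a binary string $a$, let $L_a$ be the set of strings in $L$ that begin with $a$.

There is a set $R$ of $m$ *responses*, each with a binary *address*.

- The $2^D$ *Haar nodes* are a node $t$ with empty address and a node $x_a$ with address $a$ for each string $a$ of length less than $D$. We write $t'$ for $x_\varnothing$.
- The remaining responses form the set $Y$ of *copies*. Each copy $y$ has an address $\ell(y)\in L$. These addresses are spread over $L$ as evenly as possible.

The *depth* of a response is the length of its address. We say that $v$ is *above* $u$, and $u$ is *below* $v$, if the address of $v$ is a proper prefix of the address of $u$. A response of depth $j\ge1$ has exactly $j+1$ nodes above it. All are Haar nodes, and they include $t$ and $t'$.

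The set $Z$ of *covariates* consists of $2D$ *anchors* $z_{j,c}$, for $1\le j\le D$ and $c\in\{0,1\}$, and two further nodes $g$ and $w$.

**Definition 3.** A *key* is a pair $\kappa=(h,U)$, where $h\in\{t,t'\}$ and $U\subseteq R\setminus\{h\}$ contains no two copies with the same address. The DAG $\mathcal G_\kappa$ has exactly the following adjacencies.

1. Two responses are adjacent if one is above the other. Also $t\sim t'$.
2. The anchor $z_{j,c}$ is adjacent to every response except those whose address has length at least $j$ and $j$-th bit $c$.
3. The node $g$ is adjacent to every response, and $w$ is adjacent to every response except $h$.

Edges are directed along the following order: the covariates, then $U$ by nonincreasing depth, then $h$, then the remaining responses by nondecreasing depth.

Thus the response parents of $h$ are exactly $U$. When $v$ is above $u$, the edge is $u\to v$ if $u\in U$, and $v\to u$ otherwise.

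A response of depth $j\ge1$ is adjacent to $2D-j+2$ covariates. Hence every response, including $t$ and $t'$, has at most $2D+3$ neighbors that are not below it. Its parents below it lie in $U$. It follows that

$$\mathcal G_\kappa\text{ has at most }(2D+3)m\text{ edges and in-degree at most }|U|+2D+3.\tag{1}$$

### 5.2 The distributions

The Haar vectors

$$\psi_t=2^{-D/2}\,\mathbf 1_L,\qquad \psi_{x_a}=2^{-(D-|a|)/2}\big(\mathbf 1_{L_{a0}}-\mathbf 1_{L_{a1}}\big)$$

form an orthonormal basis of $\mathbb R^L$. Let $u$ be a response with nonempty address $a$. If $v$ is above $u$, then $\psi_v$ is a nonzero constant on $L_a$. Every other Haar vector sums to zero over $L_a$. Therefore

$$\mathbf 1_{L_a}=\sum_{v\text{ above }u}\lambda_v\psi_v\quad\text{with every }\lambda_v\ne0.\tag{2}$$

For $\varepsilon>0$, define the invertible linear map $\Phi:\mathbb R^L\times\mathbb R^Y\to\mathbb R^R$ by

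$$\Phi(\xi,\zeta)_u=\langle\psi_u,\xi\rangle\ \text{ for Haar nodes }u,\qquad \Phi(\xi,\zeta)_y=\varepsilon\,\xi_{\ell(y)}+\zeta_y\ \text{ for copies }y.$$

We give the coordinate $\xi_\ell$ the address $\ell$, and the coordinate $\zeta_y$ the address $\ell(y)$. Let $\delta_\ell$ be the number of ones in $\ell$. Take independent variables $\xi_\ell\sim\mathcal N(0,1+\varepsilon\delta_\ell)$ and $\zeta_y\sim\mathcal N(0,1)$. Put $N=\Phi(\xi,\zeta)$, and let $\Omega$ be its covariance matrix.

For $u\in R$ and $C\subseteq R\setminus\{u\}$, define $r_{u|C}\in\mathbb R^R$ to equal $1$ at $u$, $-\Omega_{CC}^{-1}\Omega_{Cu}$ on $C$, and $0$ elsewhere. Then $\langle r_{u|C},N\rangle$ is the residual of the linear regression of $N_u$ on $N_C$.

The covariates $X_z$ are independent standard Gaussians, independent of $N$. Given coefficient vectors $\gamma=(\gamma_z)_{z\in Z}$ in $\mathbb R^R$, set

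$$X_R=N+\sum_{z\in Z}\gamma_zX_z.\tag{3}$$

The joint law $\mathbb P_\gamma$ is a nondegenerate Gaussian for every $\gamma$. For a key $\kappa=(h,U)$, we restrict $\gamma_z$ to a subspace $E_z$:

- $E_{z_{j,c}}$ is the image under $\Phi$ of the vectors that vanish on all coordinates whose address has $j$-th bit $c$;
- $E_g=\mathbb R^R$;
- $E_w=\{x\in\mathbb R^R:\langle r_{h|U},x\rangle=0\}$.

Only $E_w$ depends on the key. So $\Theta_\kappa=\prod_zE_z$ is a hyperplane in the fixed vector space $\Theta=\big(\prod_{z\ne w}E_z\big)\times\mathbb R^R$.

**Lemma 1.** *For all sufficiently small $\varepsilon>0$, the following hold for every key $\kappa$, response $u$ and set $C\subseteq R\setminus\{u\}$.*

- *(a) $r_{u|C}(v)\neq0$ for every $v\in C$ adjacent to $u$.*
- *(b) If a covariate $z$ is adjacent to $u$ in $\mathcal G_\kappa$, then $r_{u|C}$ is not orthogonal to $E_z$.*
- *(c) The vectors $r_{h|U}$ of two distinct keys are not parallel.*

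Fix such an $\varepsilon$. By (G2), each pairwise CI relation is the vanishing of a polynomial in $\gamma$. Finitely many nonzero polynomials on a real vector space have a common non-root. We can therefore choose $\gamma^\kappa\in\Theta_\kappa$ such that $\mathbb P_\kappa:=\mathbb P_{\gamma^\kappa}$ has the following property:

$$\text{if } i\perp\!\!\!\perp j\mid C\text{ under }\mathbb P_\kappa,\text{ then the same holds under }\mathbb P_\gamma\text{ for all }\gamma\in\Theta_\kappa.\tag{4}$$

**Lemma 2.** *$\mathbb P_\kappa$ is Markov to $\mathcal G_\kappa$.*

**Lemma 3.** *The pair $(\mathcal G_\kappa,\mathbb P_\kappa)$ is adjacency faithful.*

**Lemma 4.** *Every DAG $\mathcal H\ne\mathcal G_\kappa$ to which $\mathbb P_\kappa$ is Markov has more edges than $\mathcal G_\kappa$.*

Equivalent DAGs have equally many edges, so Lemma 4 gives both SMR and $s=1$. Hence $(\mathcal G_\kappa,\mathbb P_\kappa)\in\mathcal C_p$ for every key.

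### 5.3 The number of tests

Define the *default answer* to a CI test to be "independent" if the relation holds under $\mathbb P_\gamma$ for all $\gamma\in\Theta$, and "dependent" otherwise.

**Lemma 5.** *For each CI test, the answer under $\mathbb P_\kappa$ differs from the default for at most two keys $\kappa$.*

*Proof.* If the default is "independent", no key differs. Otherwise, by (G1) and (G2), the test $(A,B,C)$ has nodes $i\in A$ and $j\in B$ such that

$$f(\gamma)=\det\Sigma(\gamma)_{\{i\}\cup C,\{j\}\cup C}$$

is a nonzero polynomial on $\Theta$. Here $\Sigma(\gamma)$ is the covariance matrix of $\mathbb P_\gamma$.

By (3), $\Sigma(\gamma)=\Sigma'+qq^\top$, where $\Sigma'$ does not involve $\gamma_w$, and $q$ equals $1$ at $w$, $\gamma_w$ on $R$ and $0$ elsewhere. The identity $\det(M+xy^\top)=\det M+y^\top\mathrm{adj}(M)\,x$ shows that $f$ has degree at most two in $\gamma_w$.

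Suppose the answer under the key $\kappa=(h,U)$ is "independent". By (4), $f$ vanishes on $\Theta_\kappa$, so the linear form $\langle r_{h|U},\gamma_w\rangle$ divides $f$. By Lemma 1(c), distinct keys give non-proportional forms. At most two of them can divide $f$. ∎

**Lemma 6.** *Let $\kappa$ be uniform on a set $\mathcal K$ of keys. Let $F$ be a function on $\mathcal K$ that takes each value on at most $\beta|\mathcal K|$ keys. An algorithm that makes at most $T$ tests on $\mathbb P_\kappa$ outputs $F(\kappa)$ with probability at most $\beta+2T/|\mathcal K|$.*

*Proof.* Fix the algorithm's random choices. Run it with default answers until it halts or has made $T$ tests. By Lemma 5, all but at most $2T$ keys agree with every answer in this run. The algorithm gives the same output on all agreeing keys, and that output is correct for at most $\beta|\mathcal K|$ of them. Averaging over the random choices proves the claim. ∎

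*Proof of Theorem 1.* Let $D=D_p$ be the largest integer with $2^D+2D+2\le p$, and put $m=p-2D-2$. Then $2^D\le m\le2^{D+1}+1$. There are at most $2^D+1$ copies, so at most one pair of copies shares an address. The set $\mathcal K$ of all keys therefore satisfies

$$|\mathcal K|\ge2\cdot\frac34\cdot2^{m-1}=\frac3{16}\cdot\frac{2^p}{4^D}\ge\frac3{16}\cdot\frac{2^p}{p^2}.\tag{5}$$

Take the family $\{(\mathcal G_\kappa,\mathbb P_\kappa):\kappa\in\mathcal K\}$. By (1), its DAGs have $O(p\log p)$ edges.

The nodes $w$ and $t$ are adjacent exactly when $h=t'$, which is the case for half of the keys. By Lemma 6 with $\beta=1/2$, success probability $2/3$ in the first task requires $T\ge|\mathcal K|/12$.

For the second task, restrict to the keys with $h=t$. Their DAGs share one skeleton. The edge between $t$ and $t'$ points into $t$ exactly when $t'\in U$, which holds for half of these keys. Lemma 6 gives $T\ge|\mathcal K|/24$. Both bounds are at least $2^p/(128p^2)$ by (5). ∎

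*Proof of the remaining claims in Theorem 2.* Let $D=\min\{D_p,\lceil2\log_2d\rceil\}$, $m=p-2D-2$ and $k=d-b$. Since $d\ge21$, we have $k\ge0$. Let $\mathcal K$ be the set of keys with $|U|\le k$. By (1), the corresponding pairs lie in $\mathcal C_{p,d}$.

For each $h$, at least half of the subsets of $R\setminus\{h\}$ of size at most $k$ give keys. There are two cases.

- Suppose $D=D_p$. At most one pair of copies shares an address. Deleting a fixed member of that pair maps the forbidden sets injectively to allowed sets.
- Otherwise $2^D\ge d^2$. Each address has at most $(m-1)/2^D$ copies. Two distinct random elements of $R\setminus\{h\}$ are thus copies with the same address with probability at most $2^{-D}$. A random set of size $i\le k$ is forbidden with probability at most $\binom i22^{-D}\le1/2$.

Since $m-1\ge p-b$, we obtain $|\mathcal K|\ge\binom{p-b}{\le d-b}$. Exchanging $t$ and $t'$ shows that $w\sim t$ for exactly half of the keys. Lemma 6 gives the lower bound $|\mathcal K|/12$.

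For the asymptotic statement, write $B(p,d)=\binom p{\le d}$ and $x=\max\{2,p/d\}$, so that $B(p,d)\ge x^d$. Pascal's rule gives

$$B(p,d)=2B(p-1,d-1)+\binom{p-1}{d}\le\Big(1+\frac pd\Big)B(p-1,d-1).$$

For large $d$ we have $b\le d/2$. Applying the inequality $b$ times yields

$$\frac{B(p,d)}{B(p-b,d-b)}\le\Big(1+\frac{2p}d\Big)^b\le x^{3b}\le B(p,d)^{3b/d}.$$

Also $12\le x^4$ and $p\le x^{1+\log_2d}$. Both bounds on $T(p,d)$ are therefore within a factor $B(p,d)^{O(\log d/d)}$ of $B(p,d)$. ∎

## 6 Finite samples

We use three published results.

- With exact CI answers from a positive distribution, `SP` returns the true equivalence class under SMR (Raskutti and Uhler, 2018).
- With exact CI answers, `PC` returns the true skeleton under adjacency faithfulness (Ramsey et al., 2006, proof of Theorem 1).
- In the linear Gaussian model of a DAG, the unfaithful parameters have Lebesgue measure zero (Spirtes et al., 2000, Theorem 3.2).

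*Proof of Theorem 3.* Take the keys from the proof of Theorem 1. Let $\mathcal A_\kappa$ be the event that the procedure's answers to all CI tests equal the exact answers for $\mathbb P_\kappa$. There are finitely many tests and keys. By consistency, for all large $n$ we have $\mathbb P_\kappa^{\otimes n}(\mathcal A_\kappa)\ge1-\eta/2$ for every $\kappa$.

Fix such an $n$. Faithful distributions are dense in the Gaussian model of $\mathcal G_\kappa$. Choose a Gaussian $\mathbb Q_\kappa$ that is Markov and faithful to $\mathcal G_\kappa$ and is close enough to $\mathbb P_\kappa$ that:

- the total variation distance between $\mathbb Q_\kappa^{\otimes n}$ and $\mathbb P_\kappa^{\otimes n}$ is at most $\eta/2$;
- every partial correlation between adjacent nodes keeps at least half of its absolute value.

By Lemma 3, the second condition gives the last sentence of the theorem. The first gives $\mathbb Q_\kappa^{\otimes n}(\mathcal A_\kappa)\ge1-\eta$.

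On $\mathcal A_\kappa$, every algorithm behaves as it does with exact answers for $\mathbb P_\kappa$. Part 1 follows from Lemmas 2–4 and the results on `SP` and `PC`.

For part 2, distinct keys have distinct DAGs. Apply Lemma 6 with $F(\kappa)=\mathcal G_\kappa$ and $\beta=1/|\mathcal K|$. The success probability, averaged over the keys, is at most $\eta+(2T+1)/|\mathcal K|$. By (5), this is at most $\eta+16p^2T/2^p$. ∎

## 7 Discussion

The undirected clique size controls the number of CI tests under faithfulness, but not under its two standard weakenings. Under adjacency faithfulness and SMR, a sparse and completely identifiable Gaussian DAG can require all pairwise tests, up to a polynomial factor. The guarantee of `GAS` therefore cannot be extended to these assumptions by any algorithm. Theorem 3 adds that reducing the number of tests can reduce finite-sample accuracy, however the tests are chosen.

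**Limitations and future work.** A factor $O(p^4)$ separates Theorem 1 from exhaustive search. For fixed $d$, the exponents in Theorem 2 differ by $O(\log d)$. The construction relies on violations of orientation faithfulness (Ramsey et al., 2006), so it says nothing about assumptions that retain that condition. We have also not determined whether our instances meet the consistency conditions of greedy permutation searches (Solus et al., 2021; Lam et al., 2022).

The bounds concern algorithms that see only test outcomes, and do not apply to methods that read the covariance matrix. Finally, the sample size in Theorem 3 is not quantified and may be exponential in $p$. It would be interesting to obtain the same separation with polynomially many samples.

## Appendix A: Omitted proofs of lower bound

### A.1 Proof of Lemma 1

By orthonormality, $\Omega=I+\varepsilon M+O(\varepsilon^2)$. For Haar nodes $u,v$ and a copy $y$, the matrix $M$ has entries

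$$M_{uv}=\sum_{\ell\in L}\delta_\ell\,\psi_u(\ell)\psi_v(\ell),\qquad M_{yv}=\psi_v(\ell(y)).$$

These entries are nonzero for adjacent responses. If $v$ is above a copy $y$, then $\psi_v(\ell(y))\ne0$. If $v$ is above $u=x_a$, or if $v=t$ and $u=x_a=t'$, then $\psi_v$ is a nonzero constant on $L_a$. So $M_{uv}$ is a nonzero multiple of $\langle\psi_u,\delta\rangle$. This inner product is negative, because changing bit $|a|+1$ from $0$ to $1$ maps $L_{a0}$ onto $L_{a1}$ and raises $\delta$ by one.

Writing $e_v$ for the standard basis vectors of $\mathbb R^R$, we have

$$r_{u|C}=e_u-\varepsilon\sum_{v\in C}M_{uv}e_v+O(\varepsilon^2).$$

There are finitely many conditions to check, so it suffices to verify each one for small $\varepsilon$. The expansion proves (a). It also shows that $r_{u|C}$ and $r_{v|C'}$ are not parallel when $u\ne v$.

For (b), the case $z=g$ holds because $r_{u|C}\ne0$. If $z=w$, then $u\ne h$, so $r_{u|C}$ is not parallel to the normal vector $r_{h|U}$ of $E_w$.

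Now let $z=z_{j,c}$. If $u$ is a Haar node with address $a$, adjacency to $z$ means that some $\ell\in L_a$ has $\ell_j\ne c$. Let $\gamma_z$ be the image under $\Phi$ of the unit vector at the coordinate $\xi_\ell$. If $u$ is a copy, use the unit vector at $\zeta_u$. In both cases $\gamma_z\in E_z$. As $\varepsilon\to0$, the inner product $\langle r_{u|C},\gamma_z\rangle$ tends to $\psi_u(\ell)\ne0$ or to $1$, respectively.

For (c), keys with different $h$ have already been covered. Since $h$ is adjacent to every other response, (a) shows that $r_{h|U}$ has support exactly $U\cup\{h\}$. This distinguishes keys with the same $h$. ∎

### A.2 Proof of Lemma 2

Use the order in Definition 3. For a response $u$, let $P$ be the set of earlier responses, and let $C\subseteq P$ be those adjacent to $u$. Put $W_u=\langle r_{u|C},N\rangle$. We claim that:

- (i) $W_u$ is uncorrelated with $N_P$;
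- (ii) $r_{u|C}$ is orthogonal to $E_z$ for every covariate $z$ not adjacent to $u$.

Given (ii), equation (3) yields

$$X_u=-\sum_{v\in C}r_{u|C}(v)\,X_v+\sum_{z\in Z,\ z\sim u}\langle r_{u|C},\gamma_z\rangle X_z+W_u.$$

By (i), $W_u$ is independent of $(N_P,X_Z)$, and hence of all earlier variables. So the law of $X_u$ given the earlier variables depends only on its parents. The covariates are independent, so $\mathbb P_\kappa$ factorizes along $\mathcal G_\kappa$.

It remains to prove the claim. If $u\in\{t,t'\}$, then $C=P$, which gives (i). The only case of (ii) is $u=h$ and $z=w$. There $C=U$, and (ii) is the definition of $E_w$.

Now let $u$ have a nonempty address $a$. Let $\mathcal F$ be the linear span of the variables $\xi_\ell,\zeta_y$ with address in $L_a$, and let $\mathcal F'$ be the span of the others. These two spaces are independent. Put $S=\sum_{\ell\in L_a}\xi_\ell$. By (2), $S$ is a linear combination of the $N_v$ with $v$ above $u$. Every response $v$ is of one of three kinds.

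- Its address begins with $a$. We call $v$ *inside*, and $N_v\in\mathcal F$.
- It is above $u$. Then $N_v$ is a multiple of $S$ plus an element of $\mathcal F'$.
- Neither holds. Then $N_v\in\mathcal F'$.

Let $J$ be the set of inside nodes in $P$. In each of three cases we exhibit $W\in\mathcal F$ that is uncorrelated with $N_P$ and for which $N_u-W$ lies in the span of $N_C$.

*Case 1: $u\in U$.* No node of $P$ is above $u$. No node of $P$ has the same address as $u$, because $P\subseteq U$ and $\kappa$ is a key. Hence $C=J$. Let $W$ be the residual of $N_u$ on $N_J$. It lies in $\mathcal F$ and is uncorrelated with $N_J$ and $\mathcal F'$, hence with $N_P$.

*Case 2: $u\notin U$ is a Haar node.* Then $C$ consists of $J$ and all nodes above $u$, so $S$ lies in the span of $N_C$. Let $W$ be the residual of $N_u$ on $(S,N_J)$. It lies in $\mathcal F$ and is uncorrelated with $S$, $N_J$ and $\mathcal F'$, hence with $N_P$.

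*Case 3: $u\notin U$ is a copy.* Then $C$ consists of all nodes above $u$. Take $W=\zeta_u=N_u-\varepsilon S$, which is uncorrelated with every $N_v$ for $v\neq u$.

Regression residuals are unique, so $W=W_u$ in each case. This proves (i).

It also shows that the linear form $\langle r_{u|C},\Phi(\cdot)\rangle$ involves only coordinates with address in $L_a$. A covariate not adjacent to $u$ is an anchor $z=z_{j,a_j}$ with $j\le|a|$. Every element of $E_z$ is the image of a vector that vanishes on those coordinates. This proves (ii). ∎

### A.3 Proof of Lemma 3

We first translate CI relations into linear conditions.

**Lemma 7.** *Suppose $i\perp\!\!\!\perp j\mid C$ under $\mathbb P_\kappa$, and put $C_R=C\cap R$.*

- *(a) If $i$ and $j$ are responses, then $r_{i|C_R\cup\{j\}}(j)=0$.*
- *(b) If $i$ is a response and $j$ is a covariate, then $r_{i|C_R}$ is orthogonal to $E_j$.*
- *(c) If $i=g$ and $j$ is another covariate, then $C$ contains no neighbor of $j$.*

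*Proof.* By (4), the relation holds for every $\gamma\in\Theta_\kappa$. Set $\gamma_z=0$ for all covariates $z\notin\{i,j\}$, and let the remaining coefficient vectors range over their subspaces. The covariates outside $\{i,j\}$ are then independent of all other variables, so we may add them to $C$.

Put $K=(C\cup\{i,j\})\cap R$. By (G2), the $(i,j)$ entry of the inverse covariance matrix of $(X_Z,X_K)$ vanishes. By (3), the quadratic form of this matrix is

$$\sum_zx_z^2+\Big(x_K-\sum_z\gamma_{z,K}\,x_z\Big)^{\!\top}\Omega_{KK}^{-1}\Big(x_K-\sum_z\gamma_{z,K}\,x_z\Big),$$

where $\gamma_{z,K}$ is the restriction of $\gamma_z$ to $K$. In the three cases, the $(i,j)$ entry equals, respectively,

$$(\Omega_{KK}^{-1})_{ij},\qquad-(\Omega_{KK}^{-1}\gamma_{j,K})_i,\qquad\gamma_{g,K}^\top\Omega_{KK}^{-1}\gamma_{j,K}.$$

For $i\in K$, row $i$ of $\Omega_{KK}^{-1}$ is a positive multiple of $r_{i|K\setminus\{i\}}$ restricted to $K$. This gives (a) and (b).

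In case (c), $\gamma_g$ is arbitrary, so every $\gamma_j\in E_j$ vanishes on $K$. Thus $r_{u|\varnothing}=e_u$ is orthogonal to $E_j$ for each $u\in K$. By Lemma 1(b), no such $u$ is adjacent to $j$. Covariates are never adjacent to one another, so (c) follows. ∎

Every edge of $\mathcal G_\kappa$ joins two responses, or a response and a covariate. In the first case, a CI relation between the endpoints is ruled out by Lemmas 7(a) and 1(a). In the second, it is ruled out by Lemmas 7(b) and 1(b). This proves Lemma 3. ∎

### A.4 Proof of Lemma 4

Suppose $\mathbb P_\kappa$ is Markov to a DAG $\mathcal H$ with at most as many edges as $\mathcal G_\kappa$. Non-adjacent nodes of $\mathcal H$ are independent given some set. By Lemma 3, $\mathcal H$ contains every adjacency of $\mathcal G_\kappa$, so the two skeletons are equal. We show that the directions agree.

**Step 1: all covariates are sources of $\mathcal H$.** Let $z\ne g$ be a covariate, and let $C$ d-separate $z$ from $g$ in $\mathcal H$. By Lemma 7(c), no neighbor $u$ of $z$ lies in $C$. The path $z-u-g$ is blocked by $C$, so it must be directed as $z\to u\leftarrow g$. Every response is adjacent to some covariate other than $g$: the node $h$ to the anchors, and the others to $w$. Hence all edges at covariates point away from them.

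**Step 2: the response parents of $h$ in $\mathcal H$ are exactly $U$.** Let $C=\mathrm{Pa}_{\mathcal H}(h)\cap R$. The node $w$ is a source not adjacent to $h$, so $h\perp\!\!\!\perp w\mid\mathrm{Pa}_{\mathcal H}(h)$. By Lemma 7(b), $r_{h|C}$ is orthogonal to $E_w$, and is therefore parallel to $r_{h|U}$. By Lemma 1(a), the supports of these vectors are $C\cup\{h\}$ and $U\cup\{h\}$. Thus $C=U$. In particular, the edge between $t$ and $t'$ has the same direction as in $\mathcal G_\kappa$.

**Step 3: the nodes above a response are all its parents or all its children.** Let $u$ have an address $a$ of length $j\ge1$. Let $C=\mathrm{Pa}_{\mathcal H}(u)\cap R$, and let $C^+$ be the set of nodes in $C$ above $u$. The other nodes of $C$ are below $u$.

The anchor $z=z_{j,a_j}$ is a source not adjacent to $u$, so $u\perp\!\!\!\perp z\mid\mathrm{Pa}_{\mathcal H}(u)$. By Lemma 7(b), $r_{u|C}$ is orthogonal to $E_z$. Define

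$$\varphi=\sum_{v\in C^+}r_{u|C}(v)\,\psi_v\in\mathbb R^L.$$

Take $\ell\in L$ with $\ell_j\ne a_j$, and let $\gamma_z\in E_z$ be the image under $\Phi$ of the unit vector at $\xi_\ell$. Since $\ell\notin L_a$, this vector vanishes at $u$ and at all nodes below $u$. Hence

$$\varphi(\ell)=\langle r_{u|C},\gamma_z\rangle=0.$$

Next take $\ell\notin L_a$ with $\ell_j=a_j$. Then $\ell$ differs from $a$ at a position before $j$. Flipping bit $j$ of $\ell$ does not change $\psi_v(\ell)$ for any $v$ above $u$. Indeed, the only such vector that depends on bit $j$ belongs to $x_{a_1\cdots a_{j-1}}$, and it vanishes at both strings. So $\varphi(\ell)=0$ here as well.

Thus $\varphi$ vanishes outside $L_a$. It is constant on $L_a$, so it is a multiple of $\mathbf 1_{L_a}$. By Lemma 1(a), its nonzero Haar coefficients are exactly those indexed by $C^+$. Comparing with (2), the set $C^+$ is either empty or contains every node above $u$.

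**Conclusion.** The node $h$ is above every response $u$ of positive depth. By Step 2, $h$ is a child of $u$ exactly when $u\in U$. By Step 3, all edges between $u$ and the nodes above it therefore point away from $u$ if $u\in U$, and towards $u$ otherwise. These are their directions in $\mathcal G_\kappa$. Together with Steps 1 and 2, this accounts for every edge, so $\mathcal H=\mathcal G_\kappa$. ∎
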